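# "Guess Who?" with Any Number of Players: Bold Play and a Hidden Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In "Guess Who?", players race to identify uniformly random secrets with "Yes"/"No" questions while watching each other's progress. Nica solved the two-player game in which the first player to reach a single candidate wins. We study the race among $N$ players, each of whom uses Nica's strategy against the best-placed opponent. In the continuous version of the game, this rule guarantees each player an explicit winning probability against any coalition, and these probabilities add up to one. They are the odds in a one-shot lottery. In the ordinary game with pools of size at least $n$, the rule is an $O(N^2n^{-0.41})$-Nash equilibrium, with the same odds up to an error of that order. For three players we find the exact odds, and the equilibrium is exact if no starting pool is one more than a power of two. The guarantee against coalitions fails in the ordinary three-player game, even as the pools tend to infinity.

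## 1 Introduction

In "Guess Who?" each player keeps a pool of candidates for a secret identity and shrinks it by asking questions. Nica [9] showed that, between two players, the one who is ahead should halve his pool and the one who is behind should gamble. He proposed the game as a model of races in which progress is public, risk can be chosen, and second place is worthless. Such races often have more than two entrants. The minimax theorem then no longer supplies a value, and a player's fate may depend on how the others treat each other.

We make the following assumptions.

- There are $N\ge2$ players, who move in a fixed cyclic order. Each searches for his own secret. The secrets are independent and uniformly distributed, and all pool sizes are public.
- A player with $x$ candidates may make any **bid** $b\in\{1,\dots,x-1\}$, that is, ask whether his secret is among $b$ chosen candidates.
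- The first player to reach a single candidate wins at once. Each player maximizes his own probability of winning.

A **position** $x=(x_1,\dots,x_N)$ lists the pools in order of play, beginning with the player about to move. Its **scale** is the power of two $K$ with $K<\min_jx_j\le2K$. Its **leader** is the first player $\ell$ with $x_\ell\le2K$. The **bold rule** is:

> If you are the leader, bid half your pool, rounded down. Otherwise bid $K$.

This is Nica's strategy, applied against the smallest opposing pool. We also consider "Continuous Guess Who?", where pools and bids are positive reals and nothing is rounded. That game never stops, and it is won by a player who is the leader from some time on.

Both games are governed by a **lottery**. Player $j$ draws a ticket $U_j$ uniformly from $(0,x_j]$, independently of the others. The **level** of the ticket is $\lceil\log_2U_j\rceil$. The lowest level wins, and ties go to the earlier player. Player $i$'s probability of winning the lottery is his **share**,

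$$
\Phi_i(x)=\sum_{u\in 2^{\mathbb Z}}\frac{\min(x_i,2u)-\min(x_i,u)}{x_i}\prod_{j<i}\Big(1-\frac{2u}{x_j}\Big)_+\prod_{j>i}\Big(1-\frac{u}{x_j}\Big)_+ . \tag{1.1}
$$

Throughout, $\theta=2-\log_23=0.415\ldots$

**Theorem 1.1 (Any number of players).** *Let $N\ge 2$ and let $x$ be the starting position.*

- *In "Continuous Guess Who?", a player $i$ who follows the bold rule wins with probability at least $\Phi_i(x)$, even if all the others cooperate against him. Hence the bold rule is a Nash equilibrium, no coalition can raise its total winning probability by deviating, and every Nash equilibrium has winning probabilities $\Phi(x)$.*
- *In ordinary "Guess Who?", suppose every pool has size at least $n\ge2$. If everyone follows the bold rule, Player $i$'s winning probability is within $3N^2n^{-\theta}$ of $\Phi_i(x)$. No single player can gain more than $12N^2n^{-\theta}$ by changing his strategy.*

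For three players the errors can be removed.

**Theorem 1.2 (Three players).** *If three players follow the bold rule in ordinary "Guess Who?", Player $i$ wins with probability*

$$q_i(x)=\Phi_i(x)+\frac{E_i(x)}{x_1x_2x_3},$$

*where $E$ is given by the following table.*

| Leader | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|
| $\ell=1$ | $-2x_1+\frac43x_2+\frac43x_3+\frac{20}7$ | $\frac43x_1-\frac43x_3-\frac{16}7$ | $\frac23x_1-\frac43x_2-\frac47$ |
| $\ell=2$ | $\frac43x_2-\frac23x_3-2K+\frac67$ | $\frac43x_1-2x_2+\frac23x_3+\frac{12}7$ | $-\frac43x_1+\frac23x_2+2K-\frac{18}7$ |
| $\ell=3$ | $-\frac23x_2+\frac43x_3-\frac87$ | $-\frac23x_1+\frac23x_3-\frac27$ | $\frac23x_1+\frac23x_2-2x_3+\frac{10}7$ |

*If no starting pool has the form $2^j+1$ with $j\ge1$, the bold rule is an exact Nash equilibrium.*

For example, three players with the usual 24 characters each win with probabilities $6236/24^3$, $4240/24^3$ and $3348/24^3$, or about $45.1\%$, $30.7\%$ and $24.2\%$.

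With two players, the continuous game is the large-pool limit of the ordinary one. With three, the two games differ even in the limit.

**Theorem 1.3 (Collusion).** *Consider ordinary "Guess Who?" with three players, and let $m=2^j$ with $j\geq 0$.*

- *From $(10m,10m,10m)$, Players 1 and 2 can hold Player 3 to a winning probability of at most $0.238$, although his share is $628/2625=0.2392\ldots$*
- *For large $j$, the position $(20m,10m,10m)$ has two exact Nash equilibria in which Player 1's winning probabilities differ by $1/1000+o(1)$.*

The two parts of Theorem 1.1 are proved in Sections 3 and 4. Theorems 1.2 and 1.3 are proved in Sections 5 and 6.

### 1.1 Bold Plays

The closest earlier work is [9]. The two-player strategy, the continuous game, and the correction constants $\frac43$ and $-\frac23$ used in Section 4 all come from there. For the continuous game, Nica computed the odds when both players follow the rule. Theorem 1.1 also proves that the rule is optimal in that game. O'Neill [10] and Cushing, Gipp, Levick, Rickinson and Stewart [4] have since analyzed two-player "Guess Who?" further, the latter under the official rules and with three-valued answers. We know of no earlier analysis for more than two players.

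Other competitive searches include the duels of Immorlica et al. [7] and the tree game of Boppana and Lewis [3], in which two players seek the same target. Anderson and Cabral [2] and Liu [8] study the choice of risk by two rivals who observe each other. Seel and Strack [12] and Alpern and Howard [1] solve risk-taking contests with many players, but their players cannot see each other's progress.

Our method follows a pattern from Dubins and Savage [5]. One finds a quantity that a player cannot increase on average, and then a strategy that preserves it and eventually converts it into a win. Here the quantity is the lottery share.

### 1.2 Log Periodicity and the Lottery

Doubling every pool raises every level by one, so $\Phi(2x)=\Phi(x)$. Nica compared this periodicity with that of ties among independent random variables, studied by Eisenberg, Stengle and Strang [6]. The lottery makes the comparison exact. If all pools equal $2^k$, the numbers $k-\lceil\log_2U_j\rceil$ are independent geometric variables, and the winner is the first player to attain their maximum. The shares are then $(\frac23,\frac13)$ for two players and $(\frac{10}{21},\frac6{21},\frac5{21})$ for three.

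### 1.3 Races with Many Entrants

In this model a trailing entrant can ignore the rest of the field and aim just past the leader. It may help to picture an auction, in which each successful gamble raises the price of the lead. The continuous auction never closes. The ordinary one closes when a pool reaches 1, and the colluding players in Theorem 1.3 profit by delaying their gambles until just before then. This resembles late bidding in auctions with a fixed closing time [11].

For $N\ge4$ we prove only approximate equilibrium in the ordinary game. Remark 5.6 shows that the bold rule need not be exact there. We do not determine the subgame perfect equilibria of the ordinary game for $N\ge3$, and we do not know whether their winning probabilities approach $\Phi$.

## 2 The Model

**Definition 2.1.** Write $x[b]=(x_2,\dots,x_N,b)$. A bid $b$ at the position $x$ leads to

$$
\begin{cases}x[b]&\text{with probability }b/x_1,\\ x[x_1-b]&\text{with probability }(x_1-b)/x_1.\end{cases}
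$$

The ordinary game starts with integer pools of size at least 2. It ends at the first position whose last entry is 1, and the player who has just moved wins. Strategies may be randomized and may depend on the whole history.

The players change seats after each move. When we follow a game through time, a subscript names a player and travels with him. The **drift** of a quantity is its expected change during one move.

For a function $f$ of the position, put $\widehat f(x)=x_1\cdots x_Nf(x)$. Then

$$
x_1\cdots x_N\,\mathbf E\big[f(\text{next position})\big]=\widehat f(x[b])+\widehat f(x[x_1-b]). \tag{2.1}
$$

So, after multiplying by the pool sizes, expectations become sums over answers.

### 2.1 Leading and trailing

Leading and trailing correspond to Nica's "upper hand" and "in the weeds". A bold bid at scale $K$ has one of three results.

- A **halving**, by the leader. His new pool lies in $[K/2,K]$.
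- A **success**, by a trailing player. His new pool is $K$.
- A **failure**, by a trailing player. His new pool is $x_1-K>K$.

All other pools exceed $K$. Hence, after a halving or a success, the mover has the smallest pool and is the leader, and the scale is at most $K/2$. After a failure, the scale and the leader are unchanged.

### 2.2 One question in the lottery

**Lemma 2.2.** *The following hold in both the ordinary and the continuous game.*

*(a) Under any bid, the mover's share has drift at most 0, and every other share has drift at least 0.*

*(b) Under a bold bid, every share has drift 0.*

*(c) A success multiplies the mover's share by $x_1/(2K)$.*

*Proof.* Before the move, the mover wins ties. The winner of the lottery is unchanged if we give him the level $A=\lceil\log_2U_1\rceil-1$ and make him lose ties instead. After the move he does lose ties. Let $B$ be his level in the new lottery, including the randomness of the answer. For every integer $l$,

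$$
\mathbf P(B\le l)=\frac{\min(b,2^l)+\min(x_1-b,2^l)}{x_1}\le\frac{\min(x_1,2^{l+1})}{x_1}=\mathbf P(A\le l). \tag{2.2}
$$

Use the same tickets for the other players in both lotteries, and condition on them. Let $j$ be the winner among these players, and let $l+1$ be his level. The mover wins if his own level is at most $l$, and otherwise $j$ wins. So (2.2) gives (a).

Equality holds in (2.2) when $b$ and $x_1-b$ are both at most $2^l$ or both at least $2^l$. For a halving this covers every $l$. For a trailing player's bid it covers every $l$ with $2^l\le K$. No other $l$ occurs in that case, because the leader's ticket is at most $2K$. This gives (b).

For the same reason, a trailing mover can win the new lottery only with a ticket at most $K$. So $\widehat\Phi_N(x[b])$ is the same for all $b\ge K$. By (b) and (2.1), success and failure each account for half of his share. Success has probability $K/x_1$, which gives (c). ∎

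## 3 "Continuous Guess Who?"

**Definition 3.1.** Positions lie in $(0,\infty)^N$, the mover may bid any $b\in(0,x_1)$, and positions change as in Definition 2.1. Scales range over $2^{\mathbb Z}$, and strategies are measurable. A player wins if he is the leader at all sufficiently late times. If there is no such player, nobody wins.

Lemma 2.2 says that a bold player never loses share on average. It remains to show that he cannot keep a positive share forever without winning. We use Lévy's extension of the Borel–Cantelli lemma [13, §12.15]: for events $A_t\in\mathcal F_t$, almost surely on $\{\sum_t\mathbf P(A_t\mid\mathcal F_{t-1})=\infty\}$, infinitely many $A_t$ occur.

*Proof of the first part of Theorem 1.1.* Let Player $i$ follow the bold rule, and let $Y_t$ be his share after $t$ moves. By Lemma 2.2, $Y_t$ is a bounded submartingale. It converges almost surely to a limit $Y$ with $\mathbf EY\ge\Phi_i(x)$.

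Let $\mathcal B$ be the event that $Y>0$ and Player $i$ trails on infinitely many of his own turns. We show that $\mathbf P(\mathcal B)=0$.

Shares never exceed 1, so by Lemma 2.2(c) his chance of success on a trailing turn satisfies $K/x_i\ge Y_t/2$. On $\mathcal B$ these chances are eventually bounded away from 0. By Lévy's lemma, he almost surely has infinitely many successes on $\mathcal B$.

A success makes his pool a power of two, and halving keeps it so. His pool is therefore a power of two on his next trailing turn, where $x_i>2K$ forces $x_i\ge4K$. Thus, almost surely on $\mathcal B$, there are infinitely many trailing turns with $x_i\ge4K$. Lévy's lemma, applied to these turns alone, shows that infinitely many of them are successes. By Lemma 2.2(c), each of these at least doubles $Y_t$. A sequence with a positive finite limit cannot double infinitely often, so $\mathbf P(\mathcal B)=0$.

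Hence, almost surely on $\{Y>0\}$, Player $i$ leads on all his turns from some time on. He then also leads between those turns. Indeed, he leads after halving, and an opponent who then took the lead would leave him trailing on his next turn. So he wins, and

$$\mathbf P(i\text{ wins})\ge\mathbf P(Y>0)\ge\mathbf EY\ge\Phi_i(x).$$

The shares sum to 1 and there is at most one winner. So a coalition facing bold players wins with probability at most its total share. In any Nash equilibrium each player gets at least his share, and therefore exactly his share. ∎

## 4 Proof of Theorem 1.1 for the Ordinary Game

In the ordinary game, the losers still hold positive shares when play stops. We compensate with one correction for each pair of players. These corrections handle the deviating player's moves without error. The remaining errors involve two players who both follow the rule.

Say that $i$ is **ahead of** $j$ if $i$ is the leader once all other players are deleted, and **behind** $j$ otherwise. Put $\gamma_{ij}=c_{ij}/(x_ix_j)$, where $c_{ij}$ is given by

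| | $i$ is ahead of $j$ | $i$ is behind $j$ |
|---|---|---|
| $i$ moves before $j$ | $4/3$ | $-2/3$ |
| $i$ moves after $j$ | $2/3$ | $-4/3$ |

Then $\gamma_{ji}=-\gamma_{ij}$, and moves by other players do not change $\gamma_{ij}$.

**Lemma 4.1.** *When Player $i$ moves, $\gamma_{ij}$ has drift at most 0. If his bid is bold, the drift is at least $-2/(x_ix_j)$, and it equals 0 when $\min(x_i,x_j)\le2K$.*

*Proof.* The drift is $(c'+c''-c_{ij})/(x_ix_j)$, where $c',c''\in\{\frac23,-\frac43\}$ are the values of $c_{ij}$ after the two answers.

If $i$ is ahead, then $c'+c''\le\frac43=c_{ij}$. Suppose he is behind, and let $L$ be the power of two with $L<x_j\le2L$. Then $x_i>2L$, and he gets ahead only with a new pool of size at most $L$. At most one answer achieves this, so $c'+c''\le-\frac23=c_{ij}$.

After a bold bid he is ahead for at least one answer, so $c'+c''-c_{ij}\ge-\frac23-\frac43=-2$. If $x_i\le2K$, he is ahead before the move and after both answers. If $x_j\le2K<x_i$, he is behind before the move and ahead after exactly one answer. In both cases the drift is 0. ∎

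**Lemma 4.2.** *Suppose all starting pools are at least $n$, Players $i$ and $j$ follow the bold rule, and the others play arbitrarily. Let $S_{ij}$ be the sum of $1/(x_ix_j)$ over the positions at which $i$ or $j$ moves, together with the final position. Then $\mathbf ES_{ij}\le9n^{-\theta}$.*

*Proof.* At a position of scale $K=2^k$, put $u_a=\lceil x_a/K\rceil\ge2$ for each player $a$. If $i$ moves before $j$, define

$$w=\min(2u_i-2,\;2u_j-1)\ge2,\qquad H=3^{k+1}w,\qquad Z=\frac{H-1}{x_ix_j}.$$

If $j$ moves before $i$, exchange their roles. We claim that $Z$ has drift at most $-1/(x_ix_j)$ when $i$ or $j$ moves, and does not increase otherwise.

*Case I: another player moves.* Only the scale can change. Halving the scale at most doubles $u_i$ and $u_j$, so it replaces $w$ by at most $2w+2\le3w$. Hence $H$ does not increase, however many times the scale is halved.

*Case II: one of the pair moves, say $i$.* After a halving or a success, the scale is at most $K/2$, Player $i$ moves after $j$, and $u_i=2$. The new $w$ is at most 3, so the new $H$ is at most $3^{k+1}$.

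If $i$ leads, then $w=2$, and the two new values of $H$ sum to at most $2\cdot3^{k+1}=H$. If $i$ trails, a failure keeps the scale and changes $w$ to

$$\min(2u_j-2,\;2u_i-3)=w-1.$$

Again the two new values of $H$ sum to at most $H$. In either case the two new values of $H-1$ sum to at most $(H-1)-1$, which proves the claim.

At the final position $k=-1$, so $H\ge2$ and $Z\ge1/(x_ix_j)$. Therefore $\mathbf ES_{ij}$ is at most the starting value of $Z$. At the start, with $\mu=\min(x_i,x_j)>K$, we have $w<2\mu/K+1<3\mu/K$. Since $3^k/K=K^{1-\theta}$,

$$Z\le\frac{9K^{1-\theta}}{\max(x_i,x_j)}\le9\max(x_i,x_j)^{-\theta}\le 9n^{-\theta}.\qquad∎$$

*Proof of the second part of Theorem 1.1.* Consider a final position with winner $v$, so that $x_v=1$ and $v$ loses ties. The ticket of another player $a$ beats that of $v$ with probability

$$\sum_{l\le0}2^{l-1}\frac{2^l}{x_a}=\frac2{3x_a}.$$

Consequently

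$$1-\Phi_v\le\sum_{a\ne v}\frac2{3x_ax_v}. \tag{4.1}$$

Suppose first that everyone is bold. Each $\Phi_i$ is a martingale. At the end it differs from the indicator that $i$ has won by at most $1-\Phi_v$. By (4.1) and Lemma 4.2,

$$|\mathbf P(i\text{ wins})-\Phi_i(x)|\le\frac23\binom N2\,9n^{-\theta}\le3N^2n^{-\theta}. \tag{4.2}$$

Now let one player $d$ use any strategy, and call the others followers. Define

$$\Psi=\Phi_d+\sum_{j\ne d}\gamma_{dj}.$$

By Lemmas 2.2 and 4.1, $\Psi$ has drift at most 0 when $d$ moves. When a follower $j$ moves, its drift is 0 unless both $x_d$ and $x_j$ exceed $2K$. In that case the leader is another follower $a$, with $x_a\le2K<x_d$, and the drift is at most

$$\frac2{x_dx_j}\le\frac2{x_ax_j}. \tag{4.3}$$

We next bound $\Psi$ at the final position.

*Case I: $d$ has won.* Then $\gamma_{dj}=2/(3x_j)$ for every $j\neq d$, so (4.1) gives $\Psi\ge1$.

*Case II: a follower $v$ has won.* Player $d$ wins the lottery if his ticket beats that of $v$ and all remaining tickets exceed 1. Thus

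$$\Phi_d\ge\frac2{3x_d}\Big(1-\sum_{a\ne d,v}\frac1{x_a}\Big).$$

Also $\gamma_{dv}=-2/(3x_d)$ and $\gamma_{da}\ge-4/(3x_dx_a)$. Since $x_d\ge2$ and $x_v=1$,

$$\Psi\ge-\sum_{a\ne d,v}\frac2{x_dx_a}\ge-\sum_{a\ne d,v}\frac1{x_vx_a}. \tag{4.4}$$

The errors in (4.3) and (4.4) total at most $2\sum S_{aj}$, where the sum is over unordered pairs of followers. By Lemma 4.2,

$$
\mathbf P(d\text{ wins})\le\Phi_d(x)+\frac{4(N-1)}{3n^2}+9(N-1)(N-2)n^{-\theta}\le\Phi_d(x)+9N^2n^{-\theta}.
$$

Together with (4.2), this bounds his gain by $12N^2n^{-\theta}$. ∎

**Remark 4.3.** For $N=2$ there are no pairs of followers. The argument then shows that a bold opponent $j$ holds Player $d$ to $\Phi_d+\gamma_{dj}$. These bounds for the two players sum to 1, so the value is $\Phi_1+\gamma_{12}$. This recovers the main theorem of [9].

## 5 Proof of Theorem 1.2

Define $q$ by the formula in Theorem 1.2, at final positions as well.

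**Lemma 5.1.** *At a final position, $q=(0,0,1)$. Under a bold bid, each player's component of $q$ has drift 0. Hence $q$ gives the winning probabilities when everyone is bold.*

*Proof.* Sum over $u=\frac12,\frac14,\dots$, for which $\sum u=1$, $\sum u^2=\frac13$ and $\sum u^3=\frac17$. At a final position $(y,z,1)$, formula (1.1) gives

$$\widehat\Phi_1=\sum u(z-u)(1-u)=\tfrac23z-\tfrac4{21},\qquad \widehat\Phi_2=\sum u(y-2u)(1-u)=\tfrac23y-\tfrac8{21}.$$

These are $-E_1$ and $-E_2$ in the row $\ell=3$. Every row of the table sums to 0, so $q=(0,0,1)$.

Write $E^{\ell}$ for row $\ell$, and let $R(a_1,a_2,a_3)=(a_3,a_1,a_2)$ undo the change of seats. By Lemma 2.2(b), identity (2.1) and Section 2.1, the drift vanishes provided that

$$
\begin{aligned}
E^1(x,y,z)&=R\big[E^3(y,z,b)+E^3(y,z,x-b)\big],\\
E^2(x,y,z)&=R\big[E^3(y,z,K)+E^1(y,z,x-K)\big],\\
E^3(x,y,z)&=R\big[E^3(y,z,K)+E^2(y,z,x-K)\big].
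\end{aligned}
$$

Substituting the table shows that these hold identically in $x,y,z,b,K$. ∎

For the rest of this section the mover has pool $x$, and his opponents have pools $y,z\ge2$, in that order. Let $L$ be the power of two with $L<\min(y,z)\le2L$. The bold bid is then $b^*=\min(\lfloor x/2\rfloor,L)$. Put $G(b)=\widehat q_3(y,z,b)$, so that

$$\widehat q_1(x,y,z)=G(b^*)+G(x-b^*).$$

**Lemma 5.2.** *We have $G(1)=yz$. For each power of two $u$ with $1\le u\le L/2$, the function $G$ is linear on $[u,2u]$ with slope $(y-2u)(z-2u)-2$. For $b>L$ it equals a constant smaller than $G(L)$.*

*Proof.* The value $G(1)$ comes from Lemma 5.1. By (1.1), $\widehat\Phi_3(y,z,b)$ has slope $(y-2u)(z-2u)$ on $[u,2u]$ and is constant for $b\ge L$. For $b\le L$ the row $\ell=3$ applies, and it adds $-2$ to each slope.

For $b>L$ the scale is $L$. If $y\le2L$, the row $\ell=1$ applies and gives $G(L)-G(b)=2(z-L+1)>0$. Otherwise the row $\ell=2$ applies and gives $G(L)-G(b)=2(y-2L+2)>0$. ∎

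**Lemma 5.3.** *Let $F$ be concave and nondecreasing on $\{1,\dots,L\}$, and equal to a constant $F_\infty\le F(L)$ on larger integers. Then $b^*$ maximizes $F(b)+F(x-b)$ over $1\le b\le x-1$.*

*Proof.* If $x\le2L$, bound $F(b)$ above by the concave function $F(\min(b,L))$. The resulting sum is largest at the even split, where the bound is exact. If $x>2L$, one of the two parts exceeds $L$. The sum is then at most $F(L)+F_\infty$, which $b=L$ attains. ∎

The function $G$ satisfies these hypotheses unless $y=z=L+1$ with $L\ge2$, when its last slope is $-1$. A player might try to steer toward such positions, so we bound what they are worth to him.

Call $(y,z)$ **exposed** if $z=L+1$ and $y<2L$. This forces $L\ge2$. Define

$$
g(x,y,z)=\begin{cases}(y-L)\min\big((x-L)_+,\,L\big)&\text{if }(y,z)\text{ is exposed},\\0&\text{otherwise.}\end{cases}
$$

Starting from $(y,z,b)$, let the two opponents each make a bold bid. Let $h(b)$ be the sum of $g$ at the resulting position, over all pairs of answers after which the game is still running. Put $h(1)=0$.

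**Lemma 5.4.** *(a) If a bold bid produces a position with $g>0$, the bidder's pool before the bid had the form $2^j+1$ with $j\ge2$.*

*(b) We have $h=0$ unless $(y,z)$ is exposed. If it is exposed, then*

$$h(b)\le(y-L)\varphi(b),\qquad\text{where }\ \varphi(b)=\min\big((b-L/2)_+,\,L/2\big).$$

*Proof.* Suppose $g(b,y',z')>0$. Then this position has a scale $M\ge2$ with

$$b>M,\qquad M<y'<2M,\qquad z'=M+1.$$

The last player is not the leader, so his bid was a failure. The scale before his bid was therefore $M$, and his pool was $z=2M+1$. This proves (a).

Now consider the first opponent's bid. It was not a success, because $y'$ is not a power of two. If it was a failure, then $y=y'+M$. If it was a halving, then it was made at scale $2M$, so $2M<y<4M$ and both halves are at least $M$.

In both cases $L=2M$ and $(y,z)$ is exposed. Moreover, the excesses $y'-M$ over the contributing answers to this bid sum to at most $y-2M$. Each such answer contributes only through the second opponent's failure, and it contributes $(y'-M)\varphi(b)$. This proves (b). ∎

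**Proposition 5.5.** *Let $V(x,y,z)$ be the mover's largest winning probability against two bold opponents. Then $\widehat V\le\widehat q_1+g$.*

*Proof.* We use induction on $x+y+z$. Suppose the mover's question leaves him with pool $b$. By Lemma 5.1, identity (2.1) and the induction hypothesis,

$$byz\cdot\mathbf P\big(\text{he wins from }(y,z,b)\big)\le G(b)+h(b). \tag{5.1}$$

For $b=1$ this needs no hypothesis, which starts the induction. It remains to add (5.1) for $b$ and $x-b$ and maximize.

*Case I: $(y,z)$ is not exposed.* Then $h=0$. The slopes in Lemma 5.2 decrease, and if $L\ge2$ the last one is $(y-L)(z-L)-2\ge0$. Lemma 5.3 with $F=G$ gives $\widehat V\le\widehat q_1$.

*Case II: $(y,z)$ is exposed.* Put $\delta=y-L\ge1$ and $F=G+\delta\varphi$. This raises the last slope of $G$ from $\delta-2$ to $2\delta-2\ge0$ and leaves the others unchanged. If $L\ge4$, the preceding slope is

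$$(\delta+L/2)(1+L/2)-2>2\delta-2.$$

So Lemma 5.3 applies to $F$. Since $G+h\le F$, we get

$$\widehat V\le\widehat q_1+\delta\big(\varphi(b^*)+\varphi(x-b^*)\big).$$

The sum in parentheses is $0$ for $x\le L$, is $x-L$ for $L<x\le2L$, and is $L$ for $x>2L$. The last term is therefore exactly $g(x,y,z)$. ∎

*Proof of Theorem 1.2.* Lemma 5.1 gives the probabilities. Suppose no starting pool has the form $2^j+1$ with $j\ge1$, and let one player deviate.

We have $g=0$ on his first turn. For Player 1 this holds because $(x_2,x_3)$ is not exposed. For Players 2 and 3 it follows from Lemma 5.4(a), since the preceding player has moved only once. By Proposition 5.5, he can do no better from that turn on than to follow the bold rule. ∎

**Remark 5.6.** Some restriction on the pools is needed. At $(5,3,3)$ the bold bid 2 wins with probability $12/45$ against bold opponents, while the bid 1 wins with probability $13/45$.

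The same restriction does not suffice for four players. At $(6,4,4,4)$, compare the bids 1 and 2 against bold opponents. After a "No", either bid leaves time for just one more guess, and the two contributions to the winning probability are equal. A "Yes" contributes $\frac16$ for the bid 1, but only $\frac26(\frac34)^3<\frac16$ for the bold bid 2.

## 6 Proof of Theorem 1.3

Take $y=z=10$, so that $L=8$. This pair is not exposed. Lemma 5.2 gives

$$\max_bG(b)=G(8)=100+62+2\cdot34+4\cdot2=238.$$

The table gives $E_3(10,10,8)=-\frac{26}{21}$, so

$$\widehat\Phi_3(10,10,b)=238+\tfrac{26}{21}\qquad\text{for all }b\ge8. \tag{6.1}$$

Thus the third player falls short of his share at this small position. Two opponents can carry the shortfall to every larger scale by waiting.

**Lemma 6.1.** *Let $m=2^j$. From $(10m,10m,b)$, suppose the first two players each bid exactly half their pools $j$ times, and then follow the bold rule. The third player wins with probability at most $2.38\,m/b$.*

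*Proof.* For $j=0$ this is (5.1). Let $j\ge1$, and assume $b\ge2$, since the bound is trivial for $b=1$. After two moves the position is $(b,5m,5m)$. By induction, any bid $b'$ wins with probability at most

$$\frac{b'}b\cdot\frac{2.38\,(m/2)}{b'}+\frac{b-b'}b\cdot\frac{2.38\,(m/2)}{b-b'}=\frac{2.38\,m}b.\qquad∎$$

*Proof of Theorem 1.3.* Taking $b=10m$ in Lemma 6.1 gives the bound $0.238$. By (6.1) and $\Phi(2x)=\Phi(x)$, Player 3's share is $(238+\frac{26}{21})/1000=628/2625$. This proves the first part.

Now start from $(20m,10m,10m)$ with $j\ge2$. By Lemma 2.2(b) and (6.1), Player 1's share is again $628/2625$. All pools are even, so the bold rule is an exact equilibrium by Theorem 1.2. It gives Player 1 the probability $628/2625+o(1)$.

The second equilibrium uses the standard device of a threat. Player 1 opens with the bid $15m/2$ instead of $8m$, and everyone is bold afterwards. If he opens with any other bid, his opponents play as in Lemma 6.1.

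The function $\widehat\Phi_3(10,10,b)$ has slope 4 on $[4,8]$. So the prescribed opening lowers Player 1's expected share by $2/2000$. By Theorem 1.1, he wins with probability

$$\frac{628}{2625}-\frac1{1000}+o(1)=0.23823\ldots+o(1).$$

By Lemma 6.1, any other opening wins with probability at most $2\cdot2.38\,m/(20m)=0.238$. For large $j$ he therefore prefers the prescribed opening. Both positions it can produce have only even pools, so by Theorem 1.2 nobody gains from a later deviation. This is an exact Nash equilibrium. ∎

## References

[1] S. Alpern and J. V. Howard. A short solution to the many-player silent duel with arbitrary consolation prize. arXiv:1712.00274.

[2] A. Anderson and L. M. B. Cabral. Go for broke or play it safe? Dynamic competition with choice of variance. *RAND J. Econ.* 38 (2007), 593–609.

[3] R. B. Boppana and J. B. Lewis. The tree search game for two players. arXiv:2008.11543.

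[4] D. Cushing, S. Gipp, E. Levick, E. Rickinson and D. I. Stewart. Optimal play in 'Guess Who?'. arXiv:2508.00799.

[5] L. E. Dubins and L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.

[6] B. Eisenberg, G. Stengle and G. Strang. The asymptotic probability of a tie for first place. *Ann. Appl. Probab.* 3 (1993), 731–745.

[7] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite and M. Tennenholtz. Dueling algorithms. *STOC 2011*; arXiv:1101.2883.

[8] C. Liu. Hail Mary pass: contests with stochastic progress. arXiv:2305.07218.

[9] M. Nica. Optimal strategy in "Guess Who?": beyond binary search. *Probab. Engrg. Inform. Sci.* 30 (2016); arXiv:1509.03327.

[10] B. O'Neill. Optimal guessing in 'Guess Who'. *PLoS ONE* 16 (2021), e0247361.

[11] A. E. Roth and A. Ockenfels. Last-minute bidding and the rules for ending second-price auctions: evidence from eBay and Amazon auctions on the Internet. *Amer. Econ. Rev.* 92 (2002), 1093–1103.

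[12] C. Seel and P. Strack. Gambling in contests. *J. Econ. Theory* 148 (2013), 2033–2048.

[13] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.
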